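# Observable Certificates of Determinism in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Any distribution that obeys the instrumental variable model can be generated by deterministic mechanisms, so data cannot refute determinism within the model. The converse question is considered here: can data prove it? It is shown that they can, even when every observable cell has positive probability. For a binary treatment and outcome, a linear inequality bounds the randomness of the outcome mechanism in every compatible latent variable model. The bound reaches zero at a positive distribution with a four-level instrument, and no such distribution exists with fewer levels. All positive binary distributions that force determinism are characterised, and each identifies the joint distribution of the potential outcomes. For $n$ treatments and $m$ outcome values, the least number of instrument levels lies between $\max(n,\log_2 m)$ and $(1+o(1))(n+\log_2 m)$. In contrast, positive data never force the treatment mechanism to be deterministic.

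**Keywords:** instrumental variables, determinism, stochastic counterfactuals, convex polytope, latent variables, partial identification

## 1. Introduction

The instrumental variable (IV) model involves an instrument $A$, a treatment $B$, an outcome $C$ and a latent variable $U$, with $U\perp\!\!\!\perp A$ and $C\perp\!\!\!\perp A\mid(B,U)$. In its counterfactual form, the outcome of a unit is a function of the treatment (Balke and Pearl, 1997). This assumption is controversial (Dawid, 2000). Dawid (2003) and Ramsahai (2012) showed that it can be dropped without changing the observable constraints or the causal bounds. Song et al. (2024) characterise both forms of the model by the same inequalities for all finite state spaces.

These results say that a deterministic explanation of the data is always available. They do not say that a non-deterministic one is. The question addressed here is whether an observable distribution can force $C$ to be a function of $(B,U)$, whatever $U$ may be. This is trivial if empty cells are allowed, as in a trial with perfect compliance in which $C=B$. Attention is therefore restricted to distributions in which every treatment and outcome occur together at every level of the instrument.

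**Example 1** *Let $B,C\in\{0,1\}$ and $A\in\{1,2,3,4\}$, and let $\zeta_{cb.a}=\mathrm P(C=c,B=b\mid A=a)$ be as follows.*

| $a$ | $\zeta_{00.a}$ | $\zeta_{01.a}$ | $\zeta_{10.a}$ | $\zeta_{11.a}$ |
|---|---|---|---|---|
| 1 | 1/2 | 1/4 | 1/8 | 1/8 |
| 2 | 1/8 | 1/8 | 1/2 | 1/4 |
| 3 | 1/4 | 1/8 | 1/8 | 1/2 |
| 4 | 1/8 | 1/2 | 1/4 | 1/8 |

*This distribution obeys the IV model. The best prediction of $C$ from $(A,B)$ fails a quarter of the time, and under either intervention on $B$ the outcome is distributed as a fair coin. Nevertheless, in every IV model for these data, almost every unit responds deterministically to both treatments.*

Earlier arguments for determinism use empty cells. The best known is that of Einstein et al. (1935), formalised by Suppes and Zanotti (1976): perfectly correlated variables that are independent given $U$ must be functions of $U$. Knaeble et al. (2021) compute the largest randomness compatible with a $2\times2$ table under the hypothesis of no causal effect. Their bound vanishes only under perfect association.

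Other work tests whether all latent probabilities can be kept away from 0 and 1. Żukowski and Brukner (2014) show that such a margin strengthens Bell inequalities, and Watson and Beckers (2026) characterise the margins compatible with binary observational and experimental data. Rejecting a margin shows that *some* units are nearly deterministic, whereas Example 1 concerns *all* units. In the IV setting, de Paula and Tamer (2026) use repeated choices to give stochastic models empirical content. Only one observation per unit is used here.

The inequality behind Example 1 is derived in §2 and its geometry is described in §3. The binary case is solved in §4 and general state spaces are treated in §5. Tight bounds on randomness, and two situations in which determinism cannot be proved, are given in §6. Data are analysed in §7. Notation is listed in Appendix A and the longer proofs are in the other appendices.

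## 2. A Constraint on Randomness in the Instrumental Variable Model

Let $A\in\{1,\dots,l\}$, $B\in\{0,\dots,n-1\}$ and $C\in\{0,\dots,m-1\}$, where $n,m\ge2$. A *latent model* consists of an arbitrary random variable $U$ and mechanisms
$$\delta^*_{ba}=\mathrm P(B=b\mid A=a,U),\qquad \eta^*_{cb}=\mathrm P(C=c\mid B=b,U).$$
The outcome mechanism is specified for every unit and every treatment, since it also describes intervention on $B$. The model is *compatible* with the table $\zeta$ if $\zeta_{cb.a}=\mathrm E(\eta^*_{cb}\delta^*_{ba})$ for all $a,b,c$. Let $\mathcal H$ be the set of tables that have a compatible model.

The randomness of the outcome under treatment $b$ is measured by
$$\rho_b=\mathrm E\big(1-\max_c\eta^*_{cb}\big),$$
the error rate of the best prediction by someone who knows $U$. A table $\zeta\in\mathcal H$ *certifies determinism* if every compatible model has $\rho_b=0$ for all $b$. It is *positive* if all its entries are positive.

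For $n=m=2$ and $l=4$, define
$$S=(2\zeta_{00.1}+\zeta_{01.1})+(2\zeta_{10.2}+\zeta_{11.2})+(2\zeta_{11.3}+\zeta_{00.3})+(2\zeta_{01.4}+\zeta_{10.4}).$$

**Theorem 1** *Every latent model satisfies*
$$\rho_0+\rho_1\le 5-S. \tag{1}$$
*Equality is attained for every value of $S$ in $[4,5]$.*

**Proof** Consider a unit with $\eta^*_{10}=x$ and $\eta^*_{11}=z$. Whatever its treatment mechanism, its contribution to $S$ is at most
$$G(x,z)=\max\{2-2x,\,1-z\}+\max\{2x,\,z\}+\max\{1-x,\,2z\}+\max\{x,\,2-2z\}.$$
This convex function equals 5 at the corners of the unit square, $9/2$ at the midpoints of its sides and 4 at its centre. Hence $G(x,z)+\min(x,1-x)+\min(z,1-z)$ is convex on each quarter of the square and equals 5 at the vertices of that quarter. It is therefore at most 5 everywhere. Taking expectations gives (1).

Now let the outcomes $(y_0,y_1)$ of a unit under the two treatments be uniformly distributed, and let treatment be taken as in Table 1. This produces Example 1, which has $S=5$ and $\rho_0=\rho_1=0$. Replace a fraction $\lambda$ of the population by units with $x=z=1/2$ who take treatment 0 at levels 1 and 2 and treatment 1 at levels 3 and 4. Then $S=5-\lambda$ and $\rho_0+\rho_1=\lambda$. ∎

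| $(y_0,y_1)$ | $a=1$ | $a=2$ | $a=3$ | $a=4$ |
|---|---|---|---|---|
| $(0,0)$ | 0 | $*$ | 0 | 1 |
| $(0,1)$ | 0 | 1 | 1 | $*$ |
| $(1,0)$ | 1 | 0 | $*$ | 1 |
| $(1,1)$ | $*$ | 0 | 1 | 0 |

Table 1: Treatment taken in a model for Example 1. A star denotes a fair coin.

Thus Example 1 certifies determinism, and nearby tables in $\mathcal H$ force the outcome mechanism to be nearly deterministic.

## 3. Geometry of Certificates

A *type* is a pair $(\beta,y)$, where $\beta_a$ is the treatment taken at level $a$ and $y_b$ is the outcome under treatment $b$. A distribution $\pi$ on types *reproduces* $\zeta$ if $\zeta_{cb.a}=\pi(\beta_a=b,\,y_b=c)$. Every compatible model yields such a distribution,
$$\pi(\beta,y)=\mathrm E\Big(\prod_a\delta^*_{\beta_a a}\prod_b\eta^*_{y_b b}\Big). \tag{2}$$
Conversely, $U$ can be taken to be the type. So $\mathcal H$ is the convex hull of the tables of the types, as in Dawid (2003) and Ramsahai (2012).

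A type is *possible* for $\zeta$ if it has positive mass under some $\pi$ that reproduces $\zeta$. Two types are *neighbours* if they have the same $\beta$ and their outcome vectors differ in exactly one coordinate.

An array of weights $f_a(b,c)$ gives a type the score $\sum_a f_a(\beta_a,y_{\beta_a})$. The mean score is the observable quantity $f\cdot\zeta=\sum_{a,b,c} f_a(b,c)\zeta_{cb.a}$. Types of maximum score are *optimal*. The array is a *certificate* if no two optimal types are neighbours. It is *full* if, for every cell $(a,b,c)$, some optimal type has $\beta_a=b$ and $y_b=c$.

**Lemma 1** *Let $\zeta\in\mathcal H$.*

*(i) The table $\zeta$ certifies determinism if and only if no two possible types are neighbours.*

*(ii) There is an array whose optimal types are exactly the possible types.*

*(iii) If a certificate $f$ has maximum score $M$ and next largest score $M-\Delta$, then every compatible model has $\rho_b\le(M-f\cdot\zeta)/\Delta$ for all $b$.*

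*Consequently, a positive table with $l$ levels that certifies determinism exists if and only if a full certificate with $l$ levels exists.*

Optimal types select treatments as in the model of Roy (1951), with a different payoff at each level. Put
$$F(y)=\sum_a\max_b f_a(b,y_b),$$
and say that $b$ *wins* level $a$ at $y$ if it attains the corresponding maximum, possibly in a tie. A type $(\beta,y)$ is optimal exactly when $y$ maximises $F$ and each $\beta_a$ wins $a$. The two properties of an array can therefore be restated.

- It is a certificate if any two maximisers of $F$ that differ in one coordinate are *separated*, meaning that at some level they have no winner in common.
- It is full if, for every $(a,b,c)$, treatment $b$ wins $a$ at some maximiser with $y_b=c$.

A level $a$ is *free* at $y$ if $f_a(b,y_b)=0$ for all $b$. Every treatment wins a free level.

**Lemma 2** *By subtracting a constant at each level, a full array can be normalised so that its weights are non-negative and each level is free at some maximiser of $F$.*

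Both lemmas are proved in Appendix B.

## 4. Binary Treatments and Outcomes

Example 1 uses the smallest possible instrument, and its pattern of selection is present in every other binary example.

**Theorem 2** *Let $n=m=2$, let $l$ be arbitrary and let $\zeta\in\mathcal H$ be positive. Then $\zeta$ certifies determinism if and only if both of the following hold.*

*(i) All distributions on types that reproduce $\zeta$ give $(y_0,y_1)$ the same distribution $Q$.*

*(ii) For each $b,d\in\{0,1\}$ there are a level $a$ and a value $c$ such that, with $b'=1-b$,*
$$\zeta_{cb.a}=Q(y_b=c),\qquad \zeta_{db'.a}=Q(y_b=1-c,\ y_{b'}=d). \tag{3}$$

*In that case $l\ge4$ and $Q$ is positive. Every positive $Q$ arises in this way with $l=4$.*

The proof is in Appendix C. Two common objections to counterfactuals are that fixed potential outcomes may not exist and that their joint distribution is not identified. For positive binary data, any table that removes the first objection also removes the second. Such a table identifies the average causal effect and the proportions helped and harmed by treatment, and both proportions are non-zero.

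## 5. The Number of Instrument Levels

Let $L(n,m)$ be the least $l$ for which some positive table certifies determinism. By Theorem 2, $L(2,2)=4$.

**Theorem 3** *For all $n,m\ge2$,*
$$\max\{n+2,\ 1+\log_2(m+1)\}\ \le\ L(n,m)\ \le\ n+\log_2m+R,$$
*where $R=O(1+\log\log m)$ for $m\ge3$ and $R=O(\log^3 n)$ for $m=2$. The implied constants are absolute.*

The lower bounds are proved in Appendix D and the upper bounds in Appendix E. As $n+m\to\infty$, the bounds differ by a factor of at most $2+o(1)$. They agree to first order in two regimes:
$$L(n,m)\sim\log_2m\quad\text{if } n=o(\log m),\qquad\qquad L(n,m)\sim n\quad\text{if }\log m=o(n).$$

The potential outcomes of a unit take about $n\log_2m$ bits to write down, and a separate copy of Example 1 for each pair of bits would need that order of levels. Theorem 3 shows that the costs of treatments and outcomes add rather than multiply.

## 6. Tight Bounds, Monotonicity and Compliance

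For any table, the largest compatible randomness can be computed exactly. Let $T_b=\{a:\beta_a=b\}$ and
$$e_b(\pi)=1-\sum_T\max_c\pi(T_b=T,\ y_b=c).$$

**Theorem 4** *Let $\zeta\in\mathcal H$.*

*(i) The maximum of $\rho_b$ over compatible models equals the maximum of $e_b(\pi)$ over distributions that reproduce $\zeta$.*

*(ii) Suppose $n=m=2$ and some compatible model obeys the monotonicity assumption $\delta^*_{11}\le\dots\le\delta^*_{1l}$. Then some compatible model has $\rho_1\ge\min_c\zeta_{c1.1}$.*

*(iii) If $\zeta$ is positive then, for each level $a$, there is a compatible model in which a positive fraction of units choose their treatment at level $a$ uniformly at random.*

**Proof** (i) Under (2), $y_b$ and $T_b$ are independent given $U$. Predicting $y_b$ from $T_b$ is then no easier than predicting it from $U$, so $\rho_b\le e_b(\pi)$. Conversely, given $\pi$, let $U=\beta$, $\delta^*_{ba}=1\{a\in T_b\}$ and $\eta^*_{cb}=\pi(y_b=c\mid T_b)$. Then $\mathrm E(\eta^*_{cb}\delta^*_{ba})=\pi(a\in T_b,\,y_b=c)=\zeta_{cb.a}$ and $\rho_b=e_b(\pi)$.

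(ii) Given $U$, draw $y$ as in (2) and set $\beta_a=1\{W\le\delta^*_{1a}\}$, where $W$ is a single independent uniform variable. The resulting $\pi$ reproduces $\zeta$, and $T_1$ contains all levels exactly when $\beta_1=1$. This value of $T_1$ contributes $\min_c\zeta_{c1.1}$ to $e_1(\pi)$. Now apply (i).

(iii) The array of Lemma 1(ii) is full. By Lemma 2 there are $n$ possible types that differ only in $\beta_a$. By averaging, some $\pi$ that reproduces $\zeta$ gives all of them positive mass. Take $U$ to be the type, except that an equal positive mass from each of these types is pooled into one state. ∎

Since $e_b$ is concave and piecewise linear, the maximum in (i) is given by a linear program. By (ii), a positive binary table that certifies determinism contradicts the probabilistic monotonicity assumption of Ramsahai (2012) under every ordering of the levels. By (iii), there is no analogue of Example 1 for the treatment mechanism.

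## 7. Data Analysis

Ramsahai (2012, Table 1) reports frequencies from two trials with two instrument levels, in which nobody takes treatment at level 1. For such data, the joint distribution of $(T_b,y_b)$ is identified except for $y_1$ among never takers, which is unrestricted. Theorem 4(i) gives the tight bounds
$$\rho_0\le\min_c\zeta_{c0.2}+\min_c(\zeta_{c0.1}-\zeta_{c0.2}),\qquad \rho_1\le\min_c\zeta_{c1.2}+\tfrac12(\zeta_{00.2}+\zeta_{10.2}).$$

| Study | Upper bound on $\rho_0$ | Upper bound on $\rho_1$ |
|---|---|---|
| Lipid Research Clinics | 0.081 | 0.333 |
| Vitamin A supplementation | 0.0064 | 0.101 |

Table 2: Tight bounds on randomness, treating the frequencies as probabilities.

Neither trial certifies determinism. In both, the bound on $\rho_0$ is just the frequency of the rarer outcome in the control arm.

## 8. Discussion

The deterministic and non-deterministic IV models generate the same set of tables, but some positive tables can only be generated by a deterministic outcome mechanism. This happens when units select treatments in a way that would be impossible unless their outcomes were already fixed by $U$. The conclusion depends on the IV assumptions. Exact certification occurs only on the boundary of $\mathcal H$, so sampled data would be used through (1) or Lemma 1(iii). These convert a confidence limit for a linear function of cell probabilities into one for the randomness.

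Theorem 3 determines the order of $L(n,m)$ in all cases. It does not determine the leading constant when $n$ and $\log m$ are comparable, and that case remains open.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $l,\ n,\ m$ | numbers of values of $A$, $B$, $C$ |
| $\zeta_{cb.a}$ | $\mathrm P(C=c,B=b\mid A=a)$ |
| $\delta^*_{ba},\ \eta^*_{cb}$ | treatment and outcome mechanisms, which are functions of $U$ |
| $\rho_b$ | $\mathrm E(1-\max_c\eta^*_{cb})$ |
| $(\beta,y),\ T_b$ | a type, and the set of levels at which it takes $b$ |
| $f_a(b,c),\ F(y)$ | weights, and the best score available with outcomes $y$ |

## Appendix B. Properties of Certificates

**Proof of Lemma 1** (i) Suppose a compatible model has $\rho_b>0$. With positive probability, two of the $\eta^*_{cb}$ are positive, and then the product in (2) is positive for both members of some pair of neighbours. There are finitely many pairs, so both members of some pair have positive mass under $\pi$.

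Conversely, suppose two possible types are neighbours differing in $y_b$. By averaging, some $\pi$ that reproduces $\zeta$ gives both positive mass. Let $U$ be the type, except that these two types are pooled into one state. In that state let $\eta^*_{\cdot b}$ be the conditional distribution of $y_b$, and keep the common values of the other coordinates. This model is compatible and has $\rho_b>0$.

(ii) Take the face of $\mathcal H$ that has $\zeta$ in its relative interior, and a linear function $f$ maximised on exactly that face. (If the face is $\mathcal H$, take $f=0$.) Every possible type is then optimal. Conversely, the segment from the table of an optimal type to $\zeta$ can be extended beyond $\zeta$ within the face. This writes $\zeta$ as a mixture in which that type has positive mass.

(iii) Under (2), the coordinates of the type are independent given $U$. Given all the other coordinates, at most one value of $y_b$ makes the type optimal. The type is therefore non-optimal with probability at least $\rho_b$, so $f\cdot\zeta\le M-\Delta\rho_b$.

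For the last assertion, suppose a positive table certifies determinism. The array in (ii) is a certificate by (i), and it is full by positivity. Conversely, the uniform mixture of the optimal types of a full certificate is a positive table, and it certifies determinism by (iii). ∎

**Proof of Lemma 2** Subtract $\min_{b,c}f_a(b,c)$ from the weights at level $a$. This does not change the optimal types. Choose $(b,c)$ with $f_a(b,c)=0$. By fullness, $b$ wins $a$ at some maximiser with $y_b=c$. The winning weight is zero, so $a$ is free there. ∎

## Appendix C. Characterisation in the Binary Case

**Proof of Theorem 2** Suppose $\zeta$ certifies determinism. Let $f$ be the full certificate from Lemma 1(ii), normalised as in Lemma 2.

First, all four outcome vectors maximise $F$. If $(c,d)$ does not, then fullness implies that $(c,1-d)$ is a maximiser at which treatment 0 wins every level. But then
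$$\max F=\sum_af_a(0,c)\le F(c,d),$$
which is a contradiction.

Fix $b$ and $d$. The two vectors with $y_{b'}=d$ are separated at some level $a$. Each then has a single winner, and the winners differ. So for some $c$,
$$f_a(b,c)>f_a(b',d)>f_a(b,1-c).$$
Since $a$ is free at some vector, $f_a(b,1-c)=f_a(b',1-d)=0$. The largest weight at this level determines $b$ and the second largest determines $d$. The four choices of $(b,d)$ therefore need four different levels, and $l\ge4$.

At level $a$, every possible type with $y_b=c$ takes $b$, and every possible type with $y_b=1-c$ and $y_{b'}=d$ takes $b'$. Thus (3) holds for the margin $Q$ of every $\pi$ that reproduces $\zeta$. As $b$ and $d$ vary, these equations fix both one-dimensional margins of $Q$ and at least one cell, so $Q$ is unique. Each $y$ occurs in an optimal type, which is a possible type, so $Q$ is positive.

Conversely, assume (i) and (ii), and let $\pi$ reproduce $\zeta$. The first equation in (3) forces all types of positive mass with $y_b=c$ to take $b$ at level $a$. The second then forces those with $y_b=1-c$ and $y_{b'}=d$ to take $b'$. Hence no two possible types are neighbours, and Lemma 1(i) applies.

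Finally, given a positive $Q$, assign treatments by Table 1. The resulting table is positive and has $S=5$. ∎

## Appendix D. Lower Bounds on the Number of Levels

Let $f$ be a normalised full certificate. The score of a type is $\sum_b\sum_{a\in T_b}f_a(b,y_b)$. In an optimal type, therefore,
$$y_b\text{ is the unique maximiser of }\ c\mapsto\sum_{a\in T_b}f_a(b,c), \tag{4}$$
because a tie would give an optimal neighbour. In particular, every $T_b$ is non-empty and every treatment has some positive weight.

Let $f_a(0,c)$ be the largest weight of treatment 0 over all levels and outcomes. By Lemma 2, there is an optimal type for which $a$ is free and $\beta_a=0$. Then $f_a(0,y_0)=0$, so $y_0\ne c$, and (4) gives
$$\sum_{a'\in T_0\setminus\{a\}}f_{a'}(0,y_0)>f_a(0,c).$$
No single term exceeds the right side, so $|T_0|\ge3$. The other $n-1$ sets $T_b$ are non-empty, and hence $l\ge n+2$.

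By (4), the set $T_0$ determines $y_0$ among optimal types. It is a non-empty proper subset of the levels. By fullness, the sets that correspond to a given outcome cover all levels, so there are at least two of them. Thus $2m\le2^l-2$, which gives $l\ge1+\log_2(m+1)$. ∎

## Appendix E. Upper Bounds on the Number of Levels

By Lemma 1, it suffices to construct full certificates. All unspecified weights are zero.

### E.1 Blocks

The coefficients of $S$ form an array on four levels, called a *block*. Its two treatments are called *sides* and its outcomes are called *bits*. The weights across the four levels are as follows.

| | bit 0 | bit 1 |
|---|---|---|
| side 0 | $(2,0,1,0)$ | $(0,2,0,1)$ |
| side 1 | $(1,0,0,2)$ | $(0,1,2,0)$ |

Here $F=5$ for every pair of bits. The winners are those of Table 1, with stars marking free levels. That table shows three facts: the block is full, each level is free for some pair of bits, and changing one bit changes the unique winner at some level. In the last case both winning weights are positive.

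It follows that
$$L(n,m)\le4\lceil n/2\rceil\lceil\log_2m\rceil. \tag{5}$$
To see this, label the outcomes by distinct strings of $\lceil\log_2m\rceil$ bits, including both constant strings. Cover the treatments by $\lceil n/2\rceil$ pairs, and use one block for each pair and each bit position. Then $F$ is constant. Changing one outcome changes a bit, so the array is a certificate. It is full because each block is full and each level can be made free for the treatments outside its pair.

### E.2 At Least Three Outcome Values

The construction lets all treatments share one set of levels, by ensuring that only two of them use it at a time.

**Profiles.** Fix $h\ge4$ and a set $X$ of $2h$ levels. Let $N_h$ be the largest size of a family of $h$-subsets of $X$, called *words*, in which distinct words satisfy $3\le|w\cap w'|\le h-3$. Each word excludes $O(h^4)$ others, so greedy selection, as in Gilbert (1952), gives
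$$N_h\ge\max\{1,\ \kappa\,4^h/h^5\} \tag{6}$$
for an absolute constant $\kappa>0$. Choose such a family with $q$ words, where $1\le q\le N_h$. Write $w^0=w$ and $w^1=X\setminus w$.

Put $t=\lceil\log_2(2h)\rceil$ and $K=4t$, and add the $4t$ levels of $t$ blocks. Choose a set $J\subset\{0,1\}^t$ of $h$ strings that includes both constant strings. Choose a map $\phi:\{0,1\}^t\to\{1,\dots,h\}$ that is a bijection on $J$.

A *profile* $(w,\sigma,j)$ consists of a word, a side and a string in $\{0,1\}^t$. It has weight $K$ on every element of $w^\sigma$ except the $\phi(j)$-th, which is called its *hole*. In block $r$ it has the weights of side $\sigma$ and bit $j_r$. A profile is *basic* if $j\in J$. Two profiles are *matched* if they have the same word and opposite sides.

**The array.** The outcomes of each treatment are distinct profiles, called *active* outcomes, together with one *idle* outcome if $n\ge3$. When $n\ge3$, each treatment also owns a private level, at which its idle outcome has weight $3K$. There are at most $n+2h+4t$ levels in total. Profiles will be allocated so that:

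(a) each basic profile belongs to at least $\min(n,3)$ treatments;

(b) each treatment has a profile for every word and side.

**Maximisers.** Suppose $k$ treatments are active at $y$, and let $V$ be the contribution to $F(y)$ from $X$ and the blocks. Up to an additive constant, $F(y)=V-3Kk$.

A matched pair covers $2h-2$ elements of $X$. An unmatched pair covers at most $2h-3$, because its two sets $w^\sigma$ share at least three elements. The blocks contribute $3t$ for one profile, $5t$ for a matched pair and at most $8t$ in every case. This gives the following values.

| Active profiles | $V-3Kk$ |
|---|---|
| none | $0$ |
| one | $(h-4)K+3t$ |
| a matched pair | $(2h-8)K+5t$ |
| an unmatched pair, or $k\ge3$ | at most $(2h-9)K+8t=(2h-8)K+4t$ |

The maximisers are therefore exactly the vectors with two active treatments that hold a matched pair.

**Separation.** Suppose two maximisers differ only at treatment $b$. Then $b$ is active in both, and its two profiles are matched to the same partner. They have the same word and side, so their strings differ in some position $r$. Block $r$ separates the two maximisers.

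**Fullness.** First let $b$ hold the profile $(w,\sigma,j)$. By (a), any matched basic profile can be held by another treatment.

- Treatment $b$ wins every level in $w^\sigma$, whichever partner is chosen.
- A level in $w^{1-\sigma}$ is made free by choosing the partner to have its hole there.
- A block level is won by choosing a suitable constant string for the partner, since the block is full.
- The private level of $b$ is free. That of any other treatment is made free by using that treatment as the partner, which (b) allows.

Now let $b$ be idle, so that $n\ge3$. Each level in $X$ or in a block is free for some matched pair of basic profiles. By (a), that pair can be held by two treatments other than $b$. Treatment $b$ wins its own private level. By (b), any other private level is made free by activating its owner and a third treatment. The array is thus a full certificate.

**Allocation.** Suppose $m\ge9$. Each treatment needs $m'$ profiles, where $m'=m$ if $n=2$ and $m'=m-1$ otherwise. Give all treatments the same collection, containing every basic profile. Then (a) and (b) hold.

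With $q$ words, the collection can have any size from $2hq$ to $4hq$. As $q$ varies, every size from $2h$ to $4hN_h$ is available. Take the least $h\ge4$ with $m'\le4hN_h$. Then $m'\ge2h$, because $m'\ge8$ and, if $h>4$, also $m'>4(h-1)$. By (6) and minimality, $2h\le\log_2m+O(\log h)$, so $h=O(\log m)$ and
$$n+2h+4t\le n+\log_2m+O(\log\log m).$$

Suppose instead that $3\le m\le8$ and $n\ge12$. Take $h=4$ and $q=1$, so that there are 16 profiles. Cycle through the four strings $j\in J$, giving each treatment in turn the profiles $(w,0,j)$ and $(w,1,j)$ and any $m-3$ others. Then (a) and (b) hold, and $L(n,m)\le n+20$. The finitely many remaining cases with $m\ge3$ are covered by (5).

### E.3 Two Outcome Values

**The array.** Fix $s\ge3$ and three disjoint sets $X_1,X_2,X_3$ of size $2s+1$, called *parts*. The treatments are the $s$-subsets $D$ of the individual parts, so there are $n_s=3\binom{2s+1}{s}$ of them. Each has an active outcome and an idle outcome, and a private level at which its idle outcome has weight 5.

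There is a further level for each set $e$ that consists of one point, or of two points from different parts. At level $e$, the active outcome of $D$ has weight 2 if $D$ meets $e$. The total number of levels is $n_s+O(s^2)$.

**Maximisers.** Suppose $k_i$ sets in $X_i$ are active and leave $u_i$ of its points uncovered. Maximising $F$ is equivalent to minimising
$$2\sum_iu_i+2\sum_{i<i'}u_iu_{i'}+5\sum_ik_i. \tag{7}$$
If $k_i\le1$, activating a set of $s$ uncovered points reduces (7) by at least $2s-5>0$. If $k_i=2$, the best choice is two disjoint sets, giving $u_i=1$. Call such a configuration *open*. If $k_i\ge3$, the best choice is three sets that cover $X_i$. Call such a configuration *closed*.

With $d$ open parts and $3-d$ closed parts, (7) equals $45-4d+d^2$. The maximisers are therefore exactly the vectors with two open parts and one closed part. Each has seven active treatments, so no two differ in just one coordinate. The array is a certificate.

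**Fullness.** The following facts hold for each treatment $D\subset X_i$.

1. For each $x\in X_i\setminus D$, an open configuration contains $D$ and leaves $x$ uncovered.
2. For each $x\in X_i$, an open configuration omits $D$ and leaves $x$ uncovered. Indeed, $X_i\setminus\{x\}$ has several partitions into two $s$-sets, and at most one uses $D$.
3. For each other $D'\subset X_i$, a closed configuration contains $D$ and $D'$. Indeed, their union misses between 1 and $s$ points.
4. Some closed configuration omits $D$. Extend a configuration from fact 2 by a set other than $D$ that contains $x$.

If $D$ meets $e$, then $D$ wins $e$ whenever it is active. Suppose instead that $D$ is to be idle, or is to be active and misses $e$. If $e$ is a single point, extend it to a pair using a point outside $D$ in another part. Facts 1–4 give a maximiser that leaves this pair uncovered and gives $D$ the required outcome. Level $e$ is free there.

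A treatment wins its own private level with either outcome. The private level of $D'\ne D$ is free whenever $D'$ is active, so it remains to make $D'$ active with either outcome for $D$. If they lie in different parts, choose the two configurations separately. If they lie in the same part, fact 3 makes both active. Also, of the $s+1$ open configurations that contain $D'$, at most one contains $D$. Thus the array is full, and
$$L(n_s,2)\le n_s+O(\log^2n_s). \tag{8}$$

**Other values of $n$.** Place two normalised full certificates on disjoint sets of treatments and levels. The new function $F$ is the sum of the original two. A level that separates two maximisers is free at neither, so it still separates them after treatments of zero weight are added. By Lemma 2, each treatment can also win each level of the other certificate, with any of its outcomes. The combined array is a full certificate, so
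$$L(n+n',m)\le L(n,m)+L(n',m).$$

Finally, $n_3=105$ and $n_{s+1}<4n_s$. Starting from $n$, repeatedly subtract the largest $n_s$ that leaves a remainder of at least 2. After $O(\log n)$ steps the remainder lies between 2 and 106. Applying (8) to each subtracted term and (5) to the remainder gives $L(n,2)\le n+O(\log^3n)$. This completes the proof of Theorem 3. ∎
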